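# On the Convergence of the Convex Relaxation Method without Positive Potentials: An Exact Condition and Matching Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex relaxation method, a generalization of the Unified Propagation and Scaling (UPS) algorithm, minimizes Bethe free energy over one forest at a time. Su proved that its cluster points are stationary when all potentials are positive. We determine exactly which zeros can be allowed. Fix a finite set Γ of permitted supports. Convergence to a stationary point is guaranteed, for every model over Γ, every cyclic schedule that frees each node and every feasible initial value, if and only if the square of Γ dismantles to a subset of its diagonal. For every other Γ we construct a nonstationary point that no subproblem of a prescribed tree-width can improve. If such a Γ permits observed nodes, the method fails from every interior initial value on a convex problem with one cycle. We also give a six-node model on which it fails from every interior initial value although its coordinate blocks span the feasible set.

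## 1 Introduction

Marginals of a graphical model of large tree-width are usually approximated rather than computed. Loopy Belief Propagation (BP) searches for a stationary point of the Bethe free energy, but may diverge (Yedidia, Freeman, & Weiss 2005). The UPS algorithm descends on the free energy directly (Teh & Welling 2001). It fixes enough node marginals to break all cycles and solves the convex problem that remains. Su (2010) calls this scheme, with an arbitrary exact solver, the convex relaxation method. Su proves that its cluster points are stationary if every node is freed in each round and every potential is strictly positive.

Positivity excludes codes, matchings, colorings and logical constraints. BP fixed points under such hard constraints have been studied (Yedidia, Freeman, & Weiss 2005; Riegler et al. 2013), but we know of no corresponding convergence result for UPS. In this paper, we find the weakest assumption on the permitted supports under which Su's conclusion holds.

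The general theory of block coordinate descent (BCD) does not settle the question. Convergence results such as that of Xu and Yin (2017) require the constraints to separate over the blocks. With coupled constraints, BCD can stop at a nonstationary point. For convex objectives, Werner and Průša (2019) describe the faces on which it stops when block minimizers are chosen in the relative interior. We adapt one of their arguments. Our task is to decide when the Bethe problem has such faces, and whether they can contain nonstationary fixed points.

The answer is a condition from constraint satisfaction. Brightwell and Winkler (2000) showed that dismantlability of a constraint graph governs the connectedness and mixing of its solution spaces. Larose, Loten, and Tardif (2007) used dismantling of the square to characterize first-order definable constraint problems. Briceño et al. (2021) extended the Brightwell–Winkler theory to arbitrary relations, and our condition is their condition (A). We borrow their folding and tree-unfolding arguments, and the pumping of long obstructions from Larose and Tesson (2009). Disconnected solution spaces alone would not give our result, since an isolated solution may well be a stationary point. We construct a quantity that every subproblem conserves and along which the free energy has nonzero slope.

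In Section 2, we state the condition and derive its consequences for the constraint set. Section 3 treats a single step of the method. Section 4 proves that the condition is necessary and sufficient (Theorem 4.5). Section 5 shows that Su's spanning property together with an interior initial value does not guarantee convergence to a stationary point. Section 6 discusses what remains open.

## 2 Bethe Approximation

Let $D$ be a finite set of values. A *language* $\Gamma$ is a finite set of nonempty relations on $D$. A *network* over $\Gamma$ has a set $\mathcal I$ of nodes (inner regions) and a set $\mathcal O$ of factors (outer regions). Each factor $\alpha$ imposes a relation $R_\alpha\in\Gamma$ on a list of distinct nodes. The region graph joins each factor to its nodes, and $d_v\ge1$ denotes the degree of node $v$. A *solution* is an assignment satisfying every factor.

A *model* over $\Gamma$ is a network that has a solution, together with potentials $\psi_\alpha\ge0$ whose supports are the $R_\alpha$. Positive potentials correspond to full relations, and observed nodes to singleton relations $\{a\}$. A unary potential may be absorbed into any factor containing its node.

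The feasible set $Q$ consists of the pseudo-marginals $q=(q_\alpha,q_v)$ in which $q_\alpha$ is a distribution on $R_\alpha$ with marginal $q_v$ at each $v\in\alpha$. With $H$ denoting entropy, the problem is to minimize over $Q$ the continuous function

$$F(q)=\sum_{\alpha}\sum_{x\in R_\alpha}q_\alpha(x)\log\frac{q_\alpha(x)}{\psi_\alpha(x)}+\sum_v(d_v-1)H(q_v).$$

A point $q$ is *stationary* if the one-sided directional derivative $F'(q;p-q)$ is nonnegative for every $p\in Q$. This derivative exists in $[-\infty,\infty]$. It is finite and linear on directions that vanish outside the support of $q$. An *interior* point is a point of the relative interior of $Q$, that is, a feasible point of largest support. We write $\|q\|$ for the largest $\ell_1$ norm of a component $q_\alpha$ or $q_v$.

We use the following standard facts. If the region graph is a forest, then $q\in Q$ is the family of marginals of the Markov distribution

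$$\mu_q=\prod_\alpha q_\alpha\Big/\prod_v q_v^{\,d_v-1}$$

on solutions. This distribution has the largest entropy among those with marginals $q$, and $F(q)=\mathrm{KL}(\mu_q\,\|\prod_\alpha\psi_\alpha)$.

**Definition.** For $J\subseteq D$, let $\Gamma|J$ consist of the restrictions $R|J$ of the relations to $J$. A value $b\in J$ *dominates* a different value $a\in J$ if replacing any one occurrence of $a$ by $b$, in any tuple of any $R|J$, gives a tuple of $R|J$. A *fold* maps $a$ to $b$ and deletes $a$ from $J$. The set $J$ is *stiff* if it admits no fold. The *square* $\Gamma^2$ is the language on $D^2$ with relations

$$R^2=\{((s_1,t_1),\dots,(s_r,t_r)):s,t\in R\}.$$

**Assumption 2.1.** *Some sequence of folds of $\Gamma^2$ reduces $D^2$ to a subset of the diagonal $\{(a,a):a\in D\}$.*

The assumption holds if one value dominates all others, and in particular for positive potentials. It fails for proper colorings with any number $s\ge2$ of colors, where no fold is possible.

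For $D=\{0,1\}$, ignore the coordinates on which a relation is constant. The assumption then says that all relations are closed under changing 1 to 0, or all are closed under changing 0 to 1. Indeed, the existence of a first fold implies one of these closure properties. Conversely, under either property a diagonal pair dominates both off-diagonal pairs. Thus independent sets and matchings qualify, while parity checks and perfect matchings do not.

A *move at $v$* replaces $p\in Q$ by some $p'\in Q$ with $p'_u=p_u$ for every node $u\ne v$. For a composition $\rho$ of folds, $\rho q$ denotes the image of $q$ when $\rho$ is applied at all nodes.

**Proposition 2.2.** *Every $q\in Q$ is joined to $\rho q$ by finitely many moves. Under Assumption 2.1, any two points of $Q$ are joined by finitely many moves.*

*Proof.* Apply the first fold to the coordinate $v$ in $q_v$ and in every $q_\alpha$ with $v\in\alpha$. By domination this is a move at $v$. Do this for each node, and then proceed to the next fold.

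For $p,q\in Q$, the products $p_\alpha\otimes q_\alpha$ and $p_v\otimes q_v$ are feasible for the same network over $\Gamma^2$. By the first part, moves take them to a point supported on the diagonal. The two projections of this sequence are sequences of moves that start at $p$ and $q$ and end at the same point. □

The next two propositions describe the constraint set when the assumption fails. To *pin* a node is to prescribe its value. Solutions and feasible points are required to respect pins.

**Proposition 2.3.** *Suppose Assumption 2.1 fails, and let $J$ be a stiff set reached from $D$ by folds. There is a tree network over $\Gamma|J$ with some pinned nodes, called a chain, with the following properties. It has a path through unpinned nodes $u_0,\dots,u_\ell$, where $\ell\ge2$, and sets $A_{u_i}\subseteq J$ with $A_{u_0}=A_{u_\ell}=A$, such that*

1. *in every solution, the indicator of $x_{u_i}\in A_{u_i}$ is nondecreasing in $i$;*
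2. *one solution has $x_{u_0}=x_{u_\ell}\in A$, and another has $x_{u_0}=x_{u_\ell}\notin A$.*

*Proof.* Performing the folds from $D$ to $J$ in each coordinate in turn reduces $D^2$ to $J^2$. Continue to a stiff set $K\subseteq J^2$, and let $\rho':J^2\to K$ be the composition of these further folds.

None of them deletes a diagonal pair. If $(b,c)$ dominated $(a,a)$, the diagonal tuples would show that each of $b,c$ equals or dominates $a$ in $J$, contrary to stiffness. So $K$ contains the diagonal of $J^2$. Since the assumption fails, it also contains a pair $(a,b)$ with $a\ne b$.

Build a tree network of depth $n=3^{|J|}+2$ with nodes labeled by $K$, starting from a root labeled $(a,b)$. Consider a node of depth less than $n$ with label $k$. For each $R\in\Gamma$, each $t\in R^2|K$ and each position $i$ with $t_i=k$, attach a factor with relation $R$. It has this node in position $i$, and new children labeled by the other entries of $t$. The two components of the labeling are solutions $\sigma,\tau$ over $\Gamma|J$.

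The labeling is the only solution over $\Gamma^2|K$ that agrees with it at depth $n$. Indeed, if all children of a node take their labels, the value of the node equals or dominates its label, and $K$ is stiff.

Now pin the root to $b$ and the nodes of depth $n$ to their values under $\sigma$. There is no solution $\sigma'$ over $\Gamma|J$, for otherwise $\rho'(\sigma',\tau)$ would agree with the labeling at depth $n$ and have root value $(b,b)$. Keep a minimal unsatisfiable set of these pins. It includes the root because $\sigma$ is a solution, and a node of depth $n$ because $\tau$ is one. Let $v_0,\dots,v_n$ be the nodes on the path between these two.

For $0<i<n$, split the tree at $v_i$ into the subtree below $v_i$ and the remaining upper part. Let $A_i$ and $B_i$ be the sets of values that $v_i$ takes in solutions of the upper and lower parts, respectively. They are nonempty by minimality and disjoint by unsatisfiability. By the choice of $n$, there are $i<j$ with $(A_i,B_i)=(A_j,B_j)$. Call this pair $(A,B)$.

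Consider the segment formed by the factors below $v_i$ but not below $v_j$, with its pins. If one of its solutions has $x_{v_k}\in A_k$, where $i\le k<j$, then $x_{v_{k+1}}\in A_{k+1}$. This follows by gluing it at $v_k$ to a solution of the upper part.

Regard the pairs $(x_{v_i},x_{v_j})$ occurring in solutions of the segment as arcs of a digraph on $J$. Every element of $A=A_j$ has a predecessor in $A_i=A$. Every element of $B=B_i$ has a successor in $B_j=B$. Hence both $A$ and $B$ contain directed cycles, whose lengths divide $|J|!$. Concatenating $|J|!\ge2$ copies of the segment gives the chain. □

For $M\ge2$, take $M$ nodes called *hubs*. For each ordered pair of distinct hubs, attach a copy of the chain by identifying $u_0$ with the first hub and $u_\ell$ with the second. Call this pinned network $N_M$, and call all copies of the $u_i$ *spine nodes*.

**Proposition 2.4.** *For every feasible point $q$ of $N_M$, the number $\phi(q)=q_u(A_u)$ is the same at all spine nodes $u$. The values $0$ and $1$ are attained by solutions. If $0<\phi(q)<1$, then*

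$$q=\phi(q)\,q^{(1)}+(1-\phi(q))\,q^{(0)}\tag{1}$$

*for feasible points with $\phi(q^{(j)})=j$.*

*Proof.* On each chain, $q$ is represented by its Markov distribution. So $q_u(A_u)$ is nondecreasing along the chain. Chains run in both directions between any two hubs, so it is constant. The indicator in Proposition 2.3 is therefore almost surely constant along each chain.

Condition each chain on this indicator being $j$. At a hub $h$, all chains then have the same marginal, namely $q_h$ conditioned on $A$ or on its complement. This defines $q^{(j)}$ and proves (1). The two solutions come from part 2 of Proposition 2.3. □

## 3 Convex Relaxation Method

For $\mathcal I'\subseteq\mathcal I$ and $q\in Q$, let

$$Q(\mathcal I',q)=\{p\in Q:p_v=q_v\text{ for all }v\in\mathcal I'\}.$$

Nodes outside $\mathcal I'$ are *free*. We call $\mathcal I'$ a *condition set* if deleting it from the region graph leaves a forest. A *schedule* is a list $\mathcal I_1,\dots,\mathcal I_m$ of condition sets with empty intersection.

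**Procedure 1** The convex relaxation method (Su 2010)

```
input: a schedule I_1, ..., I_m and a feasible q
for k = 0, 1, 2, ... do
  for i = 1 to m do
    q ← T_i(q), the minimizer of F on Q(I_i, q)
```

We need the basic theorem on information projections (Csiszár & Shields 2004, Section 3). Let $\Psi$ be a positive measure on a finite set, and let $\mathcal L$ be a nonempty family of distributions defined by linear equations. Then $\mathrm{KL}(\cdot\|\Psi)$ has a unique minimizer $\mu^*$ on $\mathcal L$. Every $\mu\in\mathcal L$ has support inside that of $\mu^*$ and satisfies

$$\mathrm{KL}(\mu\|\Psi)=\mathrm{KL}(\mu\|\mu^*)+\mathrm{KL}(\mu^*\|\Psi).$$

**Proposition 3.1.** *For any model and condition set $\mathcal I'$, the minimizer $T(q)$ of $F$ on $Q(\mathcal I',q)$ is unique and depends continuously on $q\in Q$. Every $p\in Q(\mathcal I',q)$ satisfies*

$$\operatorname{supp}p\subseteq\operatorname{supp}T(q),\qquad F(p)-F(T(q))\ge\tfrac12\|p-T(q)\|^2.$$

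*Proof.* Split each $v\in\mathcal I'$ into $d_v$ leaves, one for each of its factors. The result is a forest. On $Q(\mathcal I',q)$, the function $F(p)$ differs by a constant from $\mathrm{KL}(\mu_p\|\Psi)$, where $\Psi=\prod_\alpha\psi_\alpha$ is positive on the solutions of this forest.

Let $\mathcal L$ be the family of distributions on these solutions with the prescribed leaf marginals. The marginals $p^*$ of its minimizer $\mu^*$ lie in $Q(\mathcal I',q)$, and $\mu^*=\mu_{p^*}$ by the maximum entropy property. The projection theorem and Pinsker's inequality give both displayed claims, and uniqueness follows.

By Hoffman's (1952) error bound for linear systems, $Q(\mathcal I',q)$ varies continuously with $q$ in the Hausdorff metric. A continuous function with a unique minimizer on each such set has a continuous minimizer. □

The argument for the next proposition follows Lemma 8 of Werner and Průša (2019).

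**Proposition 3.2.** *Suppose $q$ is fixed by every $T_i$ of a schedule, and $p$ is joined to $q$ by moves. Then $\operatorname{supp}p\subseteq\operatorname{supp}q$ and $F'(q;p-q)=0$.*

*Proof.* We use induction on the number of moves. Suppose the claim holds for $p$, and let $p'$ arise from $p$ by a move at $v$. Choose $i$ with $v\notin\mathcal I_i$.

Since $p$ vanishes wherever $q$ does, $q+s(p'-p)$ lies in $Q(\mathcal I_i,q)$ for small $s>0$. By Proposition 3.1 its support is inside that of $q$. The same is then true of $p'$, so small negative $s$ are also feasible. Minimality gives $F'(q;p'-p)=0$, and linearity completes the step. □

## 4 Convergence Analysis

Let $q^{k,i}$ be the iterate after step $i$ of round $k$, with $q^k=q^{k,0}$ and $q^{k+1}=q^{k,m}$. Put $\delta_k=\sum_{i=1}^m\|q^{k,i}-q^{k,i-1}\|$.

**Proposition 4.1.** *For any model, $\sum_k\delta_k^2<\infty$, and every cluster point of Procedure 1 is fixed by every $T_i$.*

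*Proof.* Proposition 3.1 and the Cauchy–Schwarz inequality give

$$F(q^k)-F(q^{k+1})\ge\delta_k^2/(2m).\tag{2}$$

The sum is finite because $F$ is bounded. In particular $\delta_k\to0$. So if $q^k\to\bar q$ along a subsequence, then $q^{k,i}\to\bar q$ along it for every $i$. Continuity gives $T_i(\bar q)=\bar q$. □

**Proposition 4.2.** *Under Assumption 2.1, Procedure 1 converges to an interior stationary point for every model over $\Gamma$, every schedule and every feasible initial value.*

*Proof.* Let $\bar q$ be a cluster point, which exists by compactness. By Propositions 2.2, 3.2 and 4.1, it is interior and stationary.

Convergence of the whole sequence follows by the usual argument (Absil, Mahony, & Andrews 2005). Work in the affine hull of $Q$, where $F$ is analytic near $\bar q$. Let $L_i$ be the space of directions that leave the marginals in $\mathcal I_i$ unchanged. By Proposition 2.2, the $L_i$ span all directions.

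When $k$ is large and $q^k$ is near $\bar q$, we have $\nabla F(q^{k,i})\perp L_i$ for each $i$, and so $\|\nabla F(q^k)\|=O(\delta_k)$. Put $f_k=F(q^k)-F(\bar q)\ge0$. The Łojasiewicz inequality gives $f_k^\theta=O(\|\nabla F(q^k)\|)$ near $\bar q$, for some $\theta\in(0,1)$. If $f_k=0$, the sequence has stopped. Otherwise (2) gives

$$f_k^{1-\theta}-f_{k+1}^{1-\theta}\ge(1-\theta)f_k^{-\theta}\delta_k^2/(2m)\ge\varepsilon\delta_k$$

for a constant $\varepsilon>0$. Summing from a late iterate sufficiently close to $\bar q$ shows that the sequence stays in this neighborhood and has finite length. □

Now we construct the counterexamples. They persist even if much larger subproblems are solved globally.

**Proposition 4.3.** *Suppose Assumption 2.1 fails, and let $w\ge1$ be an integer. There is a model over $\Gamma$, in which any two factors share at most one node, with a nonstationary point $q^*$ having the following property. Whenever deleting $\mathcal I'$ leaves a region graph of tree-width at most $w$, the point $q^*$ is a global minimizer of $F$ on $Q(\mathcal I',q^*)$. In particular, $q^*$ is fixed under every schedule.*

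*Proof.* Let $\rho:D\to J$ be a composition of folds onto a stiff set. Let $r$ be the largest arity in $\Gamma$, and put $M=rw+2$. We replace the pins of $N_M$ by networks that no permitted subproblem can dislodge.

*The anchor.* A *type* is a triple $\theta=(R,t,j)$ with $R\in\Gamma$, $t\in R|J$ and $1\le j\le M$. Let $G$ be the vector space over $\mathbb Z_3$ with one basis vector $e_{\theta,i}$ for each type and each position $i$ of its tuple. The anchor has node set $J\times G$, and $(a,g)$ has label $a$. For each type $\theta$ and each $g\in G$, impose $R$ on the nodes $(t_i,g+e_{\theta,i})$.

The labels form a solution. Two nodes of a factor determine that factor, since the difference $e_{\theta,i}-e_{\theta,i'}$ determines $\theta,i,i'$. Moreover, whenever $t_i=a$, each node labeled $a$ occupies position $i$ in $M$ factors with the given $R$ and $t$.

For each pinned node of $N_M$, take a new anchor and identify the pinned node with an anchor node labeled by its pin. Remove the pins, and use the original relations on $D$. Any two factors share at most one node.

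Let $\Phi$ be the compact convex set of $q\in Q$ for which $\rho q$ concentrates every anchor node on its label. For $q\in\Phi$, the restriction of $\rho q$ is feasible for $N_M$. We may therefore define

$$\phi(q)=q_u(\rho^{-1}A_u),$$

independently of the spine node $u$.

*Invariance.* Suppose deleting $\mathcal I'$ leaves tree-width at most $w$. We claim that

$$q\in\Phi,\quad p\in Q(\mathcal I',q)\quad\Longrightarrow\quad p\in\Phi,\quad\phi(p)=\phi(q).\tag{3}$$

Let $W$ be the set of nodes of one anchor at which $\rho p$ is not concentrated on the label, and suppose $W\neq\emptyset$. All these nodes are free. Take $v\in W$ with label $a$, and a value $b\ne a$ of positive probability at $v$ under $\rho p$. By stiffness there are $R,t,i$ with $t\in R|J$ and $t_i=a$ such that replacing $t_i$ by $b$ violates $R$. Each of the $M$ corresponding factors at $v$ must therefore contain another node of $W$.

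Thus at least $M|W|/r>w|W|$ factors contain two nodes of $W$. Choosing two such nodes from each factor gives a simple graph on $W$ with more than $w|W|$ edges. This graph is a minor of the remaining region graph. That is impossible, since a graph on $W$ of tree-width at most $w$ has at most $w|W|$ edges. Hence $p\in\Phi$.

Also, $\mathcal I'$ contains a spine node. Otherwise the remaining graph would contain a subdivision of the complete graph on $M$ vertices, whose tree-width is $M-1>w$. This proves (3).

*The point $q^*$.* Start with potentials equal to 1 on their supports. Let $q^*$ minimize $F$ on the nonempty compact set $\{q\in\Phi:\phi(q)=1/2\}$. By (3), it minimizes $F$ on each $Q(\mathcal I',q^*)$ in the statement. In particular, it is fixed by every step that frees just one node.

Propositions 2.2 and 3.2 now give $\operatorname{supp}\rho q^*\subseteq\operatorname{supp}q^*$. Apply (1) to $\rho q^*$, keeping the anchors at their labels. We obtain $q^{(0)}\in\Phi$ with $\phi(q^{(0)})=0$ and support inside that of $q^*$. Hence $F'(q^*;q^{(0)}-q^*)$ is finite.

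Finally, choose a hub $h$ and multiply one potential containing it by $e^{-\Lambda}$ whenever $\rho(x_h)\in A$. This adds $\Lambda\phi$ to $F$ on $\Phi$. By (3), $q^*$ still minimizes every permitted subproblem. Its derivative toward $q^{(0)}$ decreases by $\Lambda/2$, and is negative for large $\Lambda$. □

The point $q^*$ may lie on the boundary of $Q$. When nodes can be observed, no special initial value is needed.

**Proposition 4.4.** *Suppose $\Gamma$ contains all singleton relations $\{a\}$ and violates Assumption 2.1. There is a model over $\Gamma$ with exactly one cycle and convex $F$ such that, from every interior initial value and under every sequence of condition sets, no cluster point is stationary.*

*Proof.* The singletons make $D$ stiff and allow pins to be written as factors. So $N_2$ is a network over $\Gamma$. Its only cycle is the spine. Every condition set contains a spine node, and hence every step conserves $\phi$. At an interior point, $0<\phi<1$.

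Root each of the two chains at its first hub, and let $\mathrm{pa}(\alpha)$ be the parent node of factor $\alpha$. Each node $v$ is the parent of exactly $d_v-1$ factors. Therefore

$$F(q)=-\sum_\alpha\Big(H_{q_\alpha}(X_\alpha\mid X_{\mathrm{pa}(\alpha)})+\mathbb E_{q_\alpha}\log\psi_\alpha\Big),$$

which is convex.

The decomposition (1) conditions each chain on an event at its root. This preserves the conditional distribution of every factor given its parent. With these conditionals fixed, $F$ is linear in the node marginals. Thus

$$F(q)=\phi(q)F(q^{(1)})+(1-\phi(q))F(q^{(0)}).$$

Start with potentials equal to 1 on their supports, and let $\Lambda=1+\max F-\min F$. Add $\Lambda\phi$ to $F$ as in the preceding proof. For the new function, $F(q^{(1)})\ge F(q^{(0)})+1$, and so $F(q)\ge\min F+\phi(q)$ whenever $0<\phi(q)<1$. No cluster point is a minimizer, and by convexity none is stationary. □

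Propositions 4.2–4.4 give the main result.

**Theorem 4.5.** *For a language $\Gamma$, the following are equivalent.*

1. *Assumption 2.1 holds.*
2. *For every model over $\Gamma$, every schedule and every feasible initial value, Procedure 1 converges to an interior stationary point.*
3. *For every model over $\Gamma$, every schedule and every feasible initial value, Procedure 1 has a stationary cluster point.*

*If $\Gamma$ contains all singleton relations $\{a\}$, the equivalence also holds with initial values restricted to interior points.*

## 5 Failure with Spanning Blocks

Su's proof has two ingredients: the spaces $L_i$ span all directions, and the limit is interior. In Proposition 4.4 the first one fails. We now show that the method can fail from every interior initial value even when the first one holds.

Take binary nodes $a,b,c,x,y,z$ and the following five factors:

- two copies of the *check* $X_a\oplus X_b\oplus X_c=0$;
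- the *clause* $X_z\Rightarrow X_x\vee X_y$;
- two copies of a *gate* on $(x,y,z,a,b)$, with potential $1$ if $X_x=X_y$, potential $\kappa=1/20$ if $X_x\ne X_y$ and $X_z=X_a=X_b=1$, and potential $0$ otherwise.

The checks and the clause have potential 1 when satisfied. Give the value 1 a unary weight $1/9$ at each node except $z$.

The convex hull of each of the three relations contains the center of its cube in its interior. So in every network over this language, the node marginals can vary independently near $1/2$. Consequently the $L_i$ span all directions for every schedule.

**Proposition 5.1.** *For this model, under every schedule and from every interior initial value, no cluster point of Procedure 1 is stationary.*

*Proof.* We write $v$ also for $q_v(1)$, and put $r_v=v/(1-v)$. All iterates are interior by Proposition 3.1. After any step, the Lagrange conditions give

$$q_\alpha\propto\psi_\alpha\prod_{v\in\alpha}n_{v\alpha}^{X_v}$$

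with $n_{v\alpha}>0$. Duplicate factors have equal pseudo-marginals by uniqueness. If $v\ne z$ was free in that step, then also

$$\prod_{\alpha\ni v}n_{v\alpha}=\tfrac19\,r_v^{\,d_v-1}.\tag{4}$$

Here the unary weights are kept separate and are not counted in $d_v$.

*The gates.* In a gate, put $p_v=n_v/(1+n_v)$ and $\omega=\kappa p_zp_ap_b$. The probabilities $g_{00},g_{01},g_{10},g_{11}$ of $(X_x,X_y)$ are proportional to $1,\ \omega n_y,\ \omega n_x,\ n_xn_y$. Let $\beta=g_{01}+g_{10}$. For $v\in\{z,a,b\}$ we have $v=\beta+(1-\beta)p_v$. Also $g_{01}g_{10}=\omega^2g_{00}g_{11}\le\omega^2/4$. Hence

$$\omega\le\kappa zab,\qquad \frac{r_v}{n_v}=\frac{v}{v-\beta},\qquad\beta\le|x-y|+\omega.\tag{5}$$

Changing $X_x$ from 0 to 1 never violates the clause, so its multiplier at $x$ is at most $r_x$. When $x$ is free, (4) therefore gives $n_x^2\ge r_x/9\ge x/9$ in each gate. After such a step,

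$$y-x\le g_{01}=\omega g_{11}/n_x\le3\omega\le3\kappa zab.\tag{6}$$

The symmetric inequality holds when $y$ is free. Both nodes are freed in each round. So throughout round $k\ge1$,

$$\beta\le ab/5+O(\delta_k).\tag{7}$$

*The checks.* Let $e_0,e_a,e_b,e_c$ be the probabilities of $000,011,101,110$ in a check, and let $h_j=1/e_j$. In a check, $n_a^2=e_be_c/(e_0e_a)$, and $r_a=(e_b+e_c)/(e_0+e_a)$. Thus (4) and (5) give, after a step that frees $a$, $b$ or $c$ respectively,

$$\begin{aligned}h_0+h_a&=\lambda_a(h_b+h_c),\\ h_0+h_b&=\lambda_b(h_a+h_c),\\ h_0+h_c&=\lambda_c(h_a+h_b).\end{aligned}\tag{8}$$

Here $\lambda_c=1/9$, and $\lambda_v=\frac19\big(v/(v-\beta)\big)^2\ge1/9$ for $v\in\{a,b\}$.

Let $t_k$ be the second largest of the four $e_j$ at $q^k$. We claim that $t_k=O(\delta_k)$. Suppose instead that $\delta_k=o(t_k)$ along a subsequence. By (7), any $v\in\{a,b,c\}$ with marginal $\Omega(t_k)$ has $\lambda_v\le1/4$ throughout the round, for large $k$.

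The reciprocals of the two largest entries are $O(1/t_k)$ throughout the round, and they form one side of one equation in (8). Consider a moment when that equation holds. If they are on the left, the bound $\lambda_v\ge1/9$ makes the other two reciprocals $O(1/t_k)$. If they are on the right, then $v=\Omega(t_k)$, and $\lambda_v\le1/4$ gives the same conclusion.

So all four entries are $\Omega(t_k)$ throughout the round. Each $h_j$ then varies by a factor $1+o(1)$, and all three $\lambda_v$ are at most $1/4$. Adding the equations in (8) gives

$$h_a+h_b+h_c\le(\tfrac12+o(1))(h_a+h_b+h_c),$$

a contradiction. This proves the claim. Since $\delta_k\to0$, the checks converge to a point mass on one codeword.

Let $\bar q$ be a cluster point. To examine it, put $C_\alpha=\sum_{v\in\alpha}H(q_v)-H(q_\alpha)$ and write

$$F=\sum_\alpha\big(C_\alpha-\mathbb E_{q_\alpha}\log\psi_\alpha\big)-\sum_vH(q_v)+(a+b+c+x+y)\log9.\tag{9}$$

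*Case 1: the codeword is nonzero.* At $\bar q$ we have $\beta\le1/5$ by (7). In each check, move mass $s$ from the codeword to $000$. In each gate, and for each $v\in\{a,b\}$ whose value is 1, take a fraction $s/(1-\beta)$ of the mass of every configuration with $X_x=X_y$ and change $X_v$ to 0. Use disjoint fractions for $a$ and $b$. This is a feasible direction.

In (9), the changes of $C_\alpha$ in the two checks cancel the change of $-\sum_vH(q_v)$. In each gate, $C_\alpha$ increases by $s\log\frac1{1-\beta}+o(s)$ for each altered node. The expected log-potentials are unchanged. The directional derivative is therefore at most $4\log(5/4)-2\log9<0$.

*Case 2: the codeword is $000$.* For large $k$, we have $a,b\le2t_k+\delta_k$ during round $k$. So $ab=O(\delta_k^2)$, which is summable over all steps.

The nodes $x$ and $y$ cannot be free together, because they lie on a cycle through the two gates. Suppose a step frees $x$ and ends with $x<y$. The clause gives $z\le x+y\le2y$, so (6) yields $x\ge(1-6\kappa ab)y$. Together with the symmetric statement, this shows that each step multiplies $\min(x,y)$ by at least $1-6\kappa ab\ge0.7$. The product of these factors is positive. Hence at $\bar q$,

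$$a=b=c=0,\qquad x=y>0.$$

On the face $a=b=c=0$, formula (9) becomes

$$F=\sum_{\text{gates}}I(X_x;X_z)+I(X_x;X_y)-H(X_z\mid X_x,X_y)+2x\log9.$$

Here $I$ is mutual information, and the two middle terms refer to the clause. By Proposition 4.1, no move at $z$ improves $\bar q$. So $X_z$ is independent of $X_x$ in the gates, and in the clause it is uniform given any $(X_x,X_y)\ne(0,0)$. At such points,

$$F=I(X_x;X_y)-\Pr(X_x\vee X_y)\log2+2x\log9.$$

In the clause's law of $(X_x,X_y)$, reset each coordinate to 0 independently with probability $s$. Complete the result to a feasible point of the same form. Mutual information does not increase, by data processing, and $\Pr(X_x\vee X_y)$ decreases by at most $2xs$. So $F$ decreases by at least $2xs\log(9/2)$.

This curve is polynomial in $s$. Its tangent $d$ at $s=0$ is a feasible direction because $Q$ is a polytope. The curve is within $O(s^2)$ of $\bar q+sd$, so the two values of $F$ differ by $O(s^2\log(1/s))$. Therefore $F'(\bar q;d)<0$. □

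The factors in this example overlap in several nodes. To obtain single-node intersections, give each factor private copies of its nodes, tied to the originals by equality factors. This changes neither $Q$ nor $F$. Schedules that condition all copies of a node together still have spanning blocks and produce the same iterates.

## 6 Discussion

Among assumptions on the permitted supports, Assumption 2.1 is exactly as far as positivity can be weakened in Su's theorem. For binary variables, apart from fixed coordinates, it allows constraints that are all of packing type or all of covering type. Proposition 4.3 shows that exact subproblems of any fixed tree-width do not remove the nonstationary traps. Su's distributed implementation produces the iterates of Procedure 1 for particular condition sets, so the counterexamples apply to it as well.

One question remains open. Without observed nodes, our general counterexample may start on the boundary of $Q$. By continuity, interior initial values close enough to it stay close for any prescribed number of steps, but this does not prove that they fail in the limit. Section 5 proves such a failure for one language whose blocks always span. We do not know whether every language violating Assumption 2.1 admits a failure from an interior initial value.
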